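# A Short Proof of Anti-Concentration for $f$-Differential Privacy via Averaged Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Awan and Ramasethu (2024) proved a sharp bound on the probability that an interval can receive under additive noise satisfying $f$-differential privacy. Their proof passes through total variation distance, group privacy, and the existence and rescaling of canonical noise distributions (CNDs). We give a proof that needs none of these. The average $q(r)$ of the two tails of the noise satisfies $q(r)+q(-r)=1$ and, by convexity, $q(r+1)\ge f(q(r))$. The theorem follows by induction. The same recursion shows that CNDs attain the bound, and it recovers the stochastic optimality of log-concave and discrete CNDs.

## 1 Introduction

Differential privacy (DP; Dwork et al., 2006) limits what a randomized release can reveal about one person. In the $f$-DP formulation of Dong et al. (2022), the limit is a convex function $f$ that bounds the errors of every test between two neighboring databases. A standard way to meet such a guarantee is to add independent noise to a statistic, so it is natural to ask how concentrated that noise can be.

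Awan and Ramasethu (2024), cited below as AR, answered this question for intervals whose length is an integer multiple of the sensitivity. Their anti-concentration inequality (AR, Theorem 5) gives the exact answer in terms of iterates of $f$. This paper gives a simpler proof.

**Our Contributions:** We prove the inequality in full, with no continuity or symmetry assumption on the noise. The proof consists of two threshold tests, one use of convexity, and an induction. It quotes only the fact that tradeoff functions are convex, continuous, non-decreasing, and at most the identity.

We then read off the cases of equality from the same recursion. This gives the near-optimality of CNDs and both stochastic dominance theorems of AR (Theorems 16 and 24). These statements are due to AR, and our contribution is the argument.

**Related Work:** The only earlier proof we know for general $f$ is that of AR. It has four steps:

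1. The mass of an interval of length $t$ is bounded by the total variation distance $\mathrm{TV}(N,N+t)$ (their Lemma 3).
2. Group privacy bounds the tradeoff function of this pair by the iterate $f^{\circ t}$ (Lemmas 28 and 29).
3. Total variation is expressed through the point where a symmetric tradeoff function crosses the antidiagonal (Lemma 2).
4. This point is computed for $f^{\circ t}$ (Lemma 27). The computation uses the CND existence theorem of Awan and Vadhan (2023), a rescaling lemma of Awan and Dong (2022), and an evaluation of the CND's cdf at $-1/2$ (Lemmas 25 and 26).

Our proof never compares $N$ with $N+t$ and constructs no auxiliary distribution. It therefore has no crossing point of $f^{\circ t}$ to compute.

Its ingredients have precedents. Averaging a noise distribution with its reflection is a familiar reduction in DP (Geng and Viswanath, 2016b), and Wei et al. (2026) use a rotational version. For $(\epsilon,\delta)$-DP, Geng and Viswanath (2016a) restrict the privacy constraint on symmetric noise to half-lines and then apply linear programming duality. Geng et al. (2018) carry that bound to real-valued noise. Advancing one unit at a time is the idea behind group privacy (Dong et al., 2022).

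Closest to our argument is the exact recurrence that Awan and Vadhan (2023, Lemma 3.6) found for the cdf of a CND, which AR use to evaluate that cdf at half-integers. We observe that the averaged tail of *every* private noise satisfies this recurrence as an inequality, and that this alone proves the theorem.

**Organization:** Section 2 fixes notation. Section 3 contains the proof of the anti-concentration inequality. Sections 4 and 5 apply it to continuous and discrete CNDs, and Section 6 concludes. Appendix A proves one standard lemma from Section 2 and the results of Sections 4 and 5.

## 2 Differential Privacy Background

For distributions $P,Q$ and $\alpha\in[0,1]$, let
$$T(P,Q)(\alpha)=\inf\{1-\mathbb E_Q\phi \;:\; \mathbb E_P\phi\le 1-\alpha\},$$
where $\phi$ ranges over measurable $[0,1]$-valued tests. We identify random variables with their laws in this notation. A function $f=T(P,Q)$ is called a *tradeoff function*. It is convex, continuous, and non-decreasing, with $f(\alpha)\le\alpha$ (Dong et al., 2022, Proposition 2.2, with the horizontal axis reversed as in AR).

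We call $f$ *symmetric* if $f=T(P,Q)=T(Q,P)$ for some $P,Q$, and *nontrivial* if it is not the identity. We write $f^{\circ k}$ for the $k$-fold composition, with $f^{\circ0}$ the identity.

**Definition 1** (Dong et al., 2022). A mechanism $M$ is *$f$-DP* if $T(M(D),M(D'))\ge f$ whenever the databases $D$ and $D'$ are adjacent.

The map $u\mapsto u-f(1-u)$ is continuous and strictly increasing. It is nonpositive at $0$ and nonnegative at $1/2$. Hence it has a unique zero $c_f\in[0,1/2]$, and
$$u\ge f(1-u)\quad\Longleftrightarrow\quad u\ge c_f. \tag{1}$$

The next lemma restates the definitions in terms of events. It is standard; compare Awan and Vadhan (2023, Lemma 4.1).

**Lemma 2.** *Let $f$ be a symmetric tradeoff function and suppose $T(X,Y)\ge f$. For every measurable set $A$,*
$$P(Y\in A)\ge f\big(P(X\in A)\big)\qquad\text{and}\qquad P(X\in A)\ge f\big(P(Y\in A)\big).$$

**Additive Noise Mechanisms:** Suppose a statistic changes by exactly $1$ on some adjacent pair of databases. If adding the noise $N$ to it gives an $f$-DP mechanism, then $T(N,N+1)\ge f$. This is the only constraint used in Section 3. Other sensitivities reduce to it by scaling.

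**Stochastic Dominance:** A random variable $V$ *stochastically dominates* $U$ if $P(V\le r)\le P(U\le r)$ for all $r$. Evaluating both quantile functions at one uniform variable then gives a coupling $V=U+W$ with $W\ge0$. Here $W$ is integer-valued if $U$ and $V$ are. In particular, $\mathbb E\psi(U)\le\mathbb E\psi(V)$ for non-decreasing $\psi$, whenever the expectations exist.

If $U=|N|$ and $V=|N'|$ with $N,N'$ symmetric about zero, multiplying by an independent fair sign $\sigma$ gives the coupling $N'=N+\sigma W$. Here $\sigma=\operatorname{sign}(N)$ when $N\ne0$. These remarks turn Theorems 10 and 12 below into the loss and coupling statements listed by AR.

## 3 A General Anti-Concentration Inequality

Fix a real random variable $N$ and a center $a\in\mathbb R$. Define the *averaged tail*
$$q(r)=\tfrac12\big[P(N-a\le -r)+P(N-a>r)\big],\qquad r\in\mathbb R.$$
For $r\ge0$ we have $P(-r<N-a\le r)=1-2q(r)$, so we want lower bounds on $q$. It is important that negative $r$ is also allowed.

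**Lemma 3** (Tail Recursion). *Let $f$ be a symmetric tradeoff function and suppose $T(N,N+1)\ge f$. For all $r\in\mathbb R$,*
$$q(r)+q(-r)=1\qquad\text{and}\qquad q(r+1)\ge f(q(r)).$$

*Proof.* The four events in $q(r)+q(-r)$ form two complementary pairs, which gives the identity. Next apply Lemma 2 to $X=N$ and $Y=N+1$. Its first inequality with $A=(-\infty,a-r]$, and its second with $A=(a+r+1,\infty)$, give
$$
\begin{aligned}
P(N-a\le -r-1)&\ge f\big(P(N-a\le -r)\big),\\
P(N-a>r+1)&\ge f\big(P(N-a>r)\big).
\end{aligned}
$$
Average these two lines and use the convexity of $f$. ∎

**Theorem 4** (Anti-Concentration; AR, Theorem 5). *Let $f$ be a symmetric tradeoff function, and let $N$ be any real random variable with $T(N,N+1)\ge f$. For every positive integer $t$,*
$$\sup_{a\in\mathbb R}P(-t/2<N-a\le t/2)\;\le\; b_f(t):=\begin{cases}1-2f^{\circ k}(c_f),& t=2k+1,\\[2pt] 1-2f^{\circ k}(1/2),& t=2k.\end{cases}$$

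*Proof.* Fix $a$. Lemma 3 gives $q(0)=1/2$ and
$$q(1/2)\ge f\big(q(-1/2)\big)=f\big(1-q(1/2)\big),$$
so $q(1/2)\ge c_f$ by (1). Since $f$ is non-decreasing, $k$ further applications of Lemma 3 give
$$q(k)\ge f^{\circ k}(1/2)\qquad\text{and}\qquad q(k+1/2)\ge f^{\circ k}(c_f).$$
The probability in the theorem equals $1-2q(t/2)$. ∎

**Remark 5.** The proof explains the two cases in the bound. Starting from $t/2$, unit steps toward the origin end at $0$ or at $1/2$. The reflection $r\mapsto-r$ fixes the first point and moves the second by exactly one step, and this supplies the two initial values. Atoms of $N$ and flat pieces of $f$ need no separate treatment. The nontriviality assumption in AR is not used.

**Example 1.** For $(\epsilon,0)$-DP, we have $c_f=1/(1+e^\epsilon)$ and $f(\alpha)=e^{-\epsilon}\alpha$ on $[0,1/2]$. Thus $b_f(2k)=1-e^{-k\epsilon}$ and $b_f(2k+1)=1-2e^{-k\epsilon}/(1+e^\epsilon)$. For $\mu$-Gaussian DP, $f(\alpha)=\Phi(\Phi^{-1}(\alpha)-\mu)$ and $c_f=\Phi(-\mu/2)$. Both cases then read $b_f(t)=1-2\Phi(-t\mu/2)$.

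## 4 Continuous Canonical Noise Distributions

We now identify noise for which every step in the proof of Theorem 4 is an equality.

### 4.1 Background on Canonical Noise Distributions

**Definition 6** (Awan and Vadhan, 2023). Let $f$ be a symmetric tradeoff function. A random variable $N$ with continuous cdf $F$ is a *CND for $f$* if:

1. $N$ is symmetric about zero;
2. $T(N,N+m)\ge f$ for all $m\in[0,1]$;
3. $T(N,N+1)(\alpha)=f(\alpha)=F(F^{-1}(\alpha)-1)$ for all $\alpha\in(0,1)$.

Every nontrivial symmetric $f$ has a CND (Awan and Vadhan, 2023, Theorem 3.9). None of our proofs uses this existence result. We do use their recurrence, which we reprove in the appendix.

**Lemma 7** (Awan and Vadhan, 2023, Lemma 3.6). *The cdf $F$ of a CND for $f$ satisfies*
$$F(x-1)=f(F(x))\quad\text{for all real $x$ with }F(x)<1. \tag{2}$$

### 4.2 Near-Optimality of CNDs

The following lemma covers continuous and discrete noise together.

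**Lemma 8** (Equality). *Let $f$ be a symmetric tradeoff function and $t$ a positive integer. Suppose that $N$ is symmetric about zero, that $T(N,N+1)\ge f$, and that the cdf of $N$ satisfies (2). If $N$ has no atom in $t/2+\mathbb Z$, then $P(|N|\le t/2)=b_f(t)$.*

Thus a CND attains the bound of Theorem 4 for all $t$ at once.

**Corollary 9** (AR, Corollaries 11 and 12). *Let $N$ be a CND for $f$, and suppose $T(N',N'+1)\ge f$. For all real $r\ge0$,*
$$\sup_{a\in\mathbb R}P(-r<N'-a\le r)\le P\big(|N|\le\lceil 2r\rceil/2\big)\le P(|N|\le r+1/2).$$

### 4.3 Optimality of Log-Concave CNDs

A family $\{f_s\}_{s\ge0}$ of symmetric tradeoff functions is *infinitely divisible* if $f_s\circ f_u=f_{s+u}$, each $f_s$ with $s>0$ is nontrivial, and $f_s\to f_0=\mathrm{Id}$ as $s\downarrow0$. Awan and Dong (2022, Theorem 3.3) associate with such a family a log-concave $N$ such that $N/s$ is a CND for $f_s$ for every $s>0$. This is the log-concave CND in AR's Theorem 16. We need only its scaling property, so we take that as the hypothesis.

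**Theorem 10** (AR, Theorem 16). *Let $\{f_s\}_{s>0}$ be symmetric tradeoff functions, and suppose $N/s$ is a CND for $f_s$ for every $s>0$. If $T(N',N'+s)\ge f_s$ for all $s>0$, then $|N'-a|$ stochastically dominates $|N|$ for every $a\in\mathbb R$.*

The proof applies the case $t=2$ of Theorem 4 at every scale. That case is a single step of the recursion from $q(0)=1/2$.

## 5 Discrete Canonical Noise Distributions

For integer-valued noise, the half-integer radii already determine the law of the absolute error. Theorem 4 therefore gives stochastic dominance directly.

**Definition 11** (AR, Definition 17, at sensitivity 1). Let $f$ be a symmetric tradeoff function. An integer-valued $N$ with cdf $F$ is a *discrete CND for $f$ at sensitivity 1* if:

1. $N$ is symmetric about zero;
2. $T(N,N\pm1)\ge f$;
3. $F(j-1)=f(F(j))$ for every integer $j$ with $F(j)<1$.

AR obtain such a variable by rounding a continuous CND. For pure DP it is the geometric mechanism, whose optimality goes back to Ghosh et al. (2012).

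**Theorem 12** (AR, Theorem 24). *Let $N$ be a discrete CND for $f$ at sensitivity 1. Then*
$$P(|N|\le k)=1-2f^{\circ k}(c_f),\qquad k=0,1,2,\dots,$$
*so the law of $N$ is unique. If $N'$ is integer-valued and $T(N',N'+1)\ge f$, then $|N'-a|$ stochastically dominates $|N|$ for every $a\in\mathbb Z$.*

## 6 Discussion

The anti-concentration inequality follows from two properties of the averaged tail: a reflection identity and a one-step recursion. CNDs are not needed to prove it. They enter afterward, as noise for which the recursion is exact.

**Limitations and Future Work:** We have simplified the proof and have not improved the bound, which Lemma 8 shows cannot be improved. We do not revisit AR's separate result that CNDs are sub-exponential.

Lemma 3 holds at every real radius, but it provides initial values only at $0$ and $1/2$. Better bounds at other radii would need additional input, such as the privacy constraints for fractional shifts. The argument is also one-dimensional, since it relies on the complement of an interval being a union of two half-lines.

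## Appendix A. Proofs and Technical Details

**Proof of Lemma 2.** The test $\phi=\mathbf 1_{A^c}$ has $\mathbb E\phi(X)=1-P(X\in A)$ and $1-\mathbb E\phi(Y)=P(Y\in A)$. This gives the first inequality.

For the second, we show that for $\alpha,\beta\in[0,1]$,
$$\beta\ge f(\alpha)\quad\Longrightarrow\quad 1-\alpha\ge f(1-\beta). \tag{3}$$
Write $f=T(P,Q)=T(Q,P)$. Given $\eta>0$, choose a test $\phi$ with $\mathbb E_P\phi\le1-\alpha$ and $\mathbb E_Q\phi\ge1-\beta-\eta$. Using $1-\phi$ to test $Q$ against $P$ gives $f(\mathbb E_Q\phi)\le\mathbb E_P\phi\le1-\alpha$. Letting $\eta\downarrow0$ proves (3), because $f$ is non-decreasing and continuous.

Now apply (3) to the first inequality for the set $A^c$. ∎

**Proof of Lemma 7.** Lemma 2 with $A=(-\infty,x]$ gives $F(x-1)\ge f(F(x))$. If $F(x)<\alpha<1$, then $F^{-1}(\alpha)\ge x$, so
$$f(\alpha)=F(F^{-1}(\alpha)-1)\ge F(x-1).$$
Letting $\alpha\downarrow F(x)$ gives the reverse inequality. ∎

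**Proof of Lemma 8.** Take $a=0$ in the definition of $q$. For $r\in t/2+\mathbb Z$, symmetry and the absence of atoms give $q(r)=F(-r)$. By (2), for such $r$,
$$q(r+1)=f(q(r))\quad\text{whenever }q(r)<1. \tag{4}$$
Since $q(r)\le1/2$ for $r\ge0$, every induction step in the proof of Theorem 4 is an equality.

It remains to check the initial value. For even $t$ it is $q(0)=1/2$. For odd $t$, we already know that $q(1/2)\ge c_f\ge0$, so $q(1/2)=c_f$ if $q(1/2)=0$. Otherwise $q(-1/2)<1$, and (4) gives $q(1/2)=f(1-q(1/2))$. Again $q(1/2)=c_f$.

Hence $P(|N|\le t/2)=1-2q(t/2)=b_f(t)$. ∎

**Proof of Corollary 9.** The case $r=0$ is trivial. Otherwise let $t=\lceil2r\rceil$, so that $r\le t/2\le r+1/2$. Theorem 4 bounds the left side by $b_f(t)$. By Lemmas 7 and 8, $b_f(t)=P(|N|\le t/2)$. ∎

**Proof of Theorem 10.** Let $s>r\ge0$. Scaling is a bijection, so $T(N'/s,N'/s+1)=T(N',N'+s)\ge f_s$. Apply Theorem 4 to $N'/s$, and Lemmas 7 and 8 to $N/s$, with $t=2$:
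$$P(|N'-a|\le r)\le P\big(-1<(N'-a)/s\le1\big)\le 1-2f_s(1/2)=P(|N|\le s).$$
Letting $s\downarrow r$ gives $P(|N'-a|\le r)\le P(|N|\le r)$. ∎

**Proof of Theorem 12.** Since $F(x)=F(\lfloor x\rfloor)$, the cdf of $N$ satisfies (2). Also, $N$ has no atom in $1/2+\mathbb Z$. Lemma 8 with $t=2k+1$ gives the stated formula, and together with symmetry this determines the law of $N$. By Theorem 4,
$$P(|N'-a|\le k)\le P\big(-k-\tfrac12<N'-a\le k+\tfrac12\big)\le b_f(2k+1)=P(|N|\le k).$$
Both $|N'-a|$ and $|N|$ are integer-valued, so the comparison holds at every real threshold. ∎
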